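# Subsampled cubic regularization with gradient samples selected by function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what is gained in nonconvex finite-sum composite optimization by evaluating many more component function values than component derivatives. The gain is reliability. For $N$ components with Lipschitz Hessians, we give a cubic regularization method that finds an $\varepsilon$-stationary point with probability $1-\delta$ using $\mathcal O(N+N^{3/4}\varepsilon^{-3/2})$ gradients and Hessians, a number independent of $\delta$ and of the dimension. The confidence level costs only $\mathcal O(N\ln(1/\delta))$ additional function values, and this term is optimal. More generally, we determine up to logarithmic factors the best exponent of the failure probability for derivative budgets between the randomized and deterministic complexities, and for every larger budget of function values.

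**Keywords:** Cubic regularization method, Finite-sum composite optimization, Failure probability, Oracle complexity.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where the $f_i$ have $L$-Lipschitz Hessians and need not be convex, and $h$ is a known proper closed convex function. We are given $x_0$ with $F(x_0)-\inf F\le\Delta$. The goal is an *$\varepsilon$-stationary point*, that is, a point $x$ with $\|\nabla f(x)+h'(x)\|\le\varepsilon$ for some $h'(x)\in\partial h(x)$. The natural scale of the problem is

$$T:=\Delta L^{1/2}\varepsilon^{-3/2},$$

the order of the iteration bound for the Cubic Regularization Method (CRM) of Nesterov and Polyak [12]. We distinguish two oracle calls. A *value call* returns one number $f_i(x)$, and a *derivative call* returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$.

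When all calls are counted alike, the two extreme cases are understood. Deterministic methods need $\Theta(NT)$ calls [4]. Variance reduction lowers the factor $N$ to $N^{3/4}$ [15, 18]. Wu et al. [16], building on [13], proved that $\Theta(N+N^{3/4}T)$ is the exact order for success probability $2/3$. For failure probability $\delta$ they obtain

$$\mathcal O\big(N+N^{3/4}T+N\ln(1/\delta)\big)\tag{2}$$

calls [16, Theorem 3.4], with no matching lower bound in $\delta$. The last term pays for repeated epochs, each requiring order $N$ gradients. Other probabilistic analyses also obtain confidence by enlarging the derivative samples or by recomputing them after a rejected step [2, 14, 17].

Gonçalves [6] proposed a CRM for (1) whose function, gradient and Hessian samples have distinct sizes, motivated in part by applications where values are much cheaper than derivatives. Apart from a hypothesis on the function errors, the bounds in [6] involve the initial sample sizes only through their minimum. This leaves a basic question: *can a larger function sample reduce the number of derivatives needed, and at what rate?* We seek an answer that is independent of $n$, which rules out rebuilding gradients coordinate by coordinate.

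For integers $Q\ge G$, consider randomized algorithms that make at most $Q$ calls on every run, at most $G$ of them derivative calls. Let $\delta^*(Q,G)$ be the infimum, over these algorithms, of the worst-case probability of not returning an $\varepsilon$-stationary point. The worst case ranges over all dimensions and all instances with the given $N,L,\Delta$. Throughout, $c$ and $C$ denote positive absolute constants that may change between statements. For $N\ge8$ and $C(N+N^{3/4}T)\le G\le cNT$, we prove

$$\frac{c\,Q}{\ln^5\!\big(eG/(N^{3/4}T)\big)}\Big(\frac G{NT}\Big)^4\ \le\ \ln\frac1{\delta^*(Q,G)}\ \le\ C\,(Q+G\ln G)\Big(\frac G{NT}\Big)^4.\tag{3}$$

Thus the derivative budget fixes an exchange rate, and function values buy confidence at that rate. When $G$ has order $N^{3/4}T$ and $Q\ge G\ln G$, the two sides agree up to a constant. In particular, the whole term $N\ln(1/\delta)$ in (2) can be paid in function values. We also show that no number of function values removes the thresholds $N^{3/4}T$ for high probability and $NT$ for certainty.

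The method uses function values to choose the gradient sample *before* any of its gradients is computed. Its outer loop combines the Taylor control variate of [18], the verified epochs of [16], nested differences as in [19], lazy Hessians [3] and the inexactness conditions of [6]. Choosing a subset to match a full gradient is the aim of gradient coresets [11]. Our selection procedure draws on random projections [9], merge-and-reduce trees [8], backtracking under noisy tests [5] and the sliding thresholds of [7]. The lower bound uses a gated chain in the style of [1, 13, 16] and the classical change-of-measure principle [10]. Its main ingredient is a Gaussian shift confined to the directions that the algorithm has not measured.

Section 2 presents the method and its complexity, with proofs in Subsection 2.1. Section 3 gives the lower bound, with proofs in Subsection 3.1. Section 4 concludes.

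## 2 The method and its convergence analysis

We use the following assumption, which is equivalent to the one in [6].

**(A1)** $\|\nabla^2f_i(y)-\nabla^2f_i(x)\|\le L\|y-x\|$ for all $i$ and all $x,y\in\mathbb R^n$.

A *sample* is a nonempty list of indices, possibly with repetitions. For vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^n$, let $\zeta_{\mathcal S}$ be their average over a sample $\mathcal S$, and let $\bar\zeta$ be their full average. Put

$$\varphi(s):=\mathbb E\min\{1,s|Z|\},\qquad Z\sim\mathcal N(0,1).$$

The procedure below looks for a short sample $\mathcal G$ with $\zeta_{\mathcal G}\approx\bar\zeta$. It accesses the vectors only through *measurements*. A measurement is a number $X(i,u)$, determined by $i$ and $u$, with $|X(i,u)-\langle\zeta_i,u\rangle|\le\kappa/1000$, where $\kappa$ is set in P0. We write $X(\mathcal S,u)$ for its average over $i\in\mathcal S$.

**Procedure 1. (SELECT)** The inputs are $B\ge\max_i\|\zeta_i\|$, an accuracy $a\in(0,B/2]$ and a confidence parameter $\omega\ge4$.

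**P0.** Let $H\ge0$ be the least integer with $2^HB^2/a^2\ge N$, and set

$$J:=\min\{H,\lfloor\log_2\omega\rfloor\},\qquad\kappa:=\frac a{J+1},\qquad b:=\lceil10^7B^2/\kappa^2\rceil .$$

Split $\{1,\dots,N\}$ repeatedly into halves, as evenly as possible, to form a complete binary tree of height $J$. A node at height $j$ has *weight* $2^{j-J}\omega\ge1$. Each node can store one sample, and initially all nodes are vacant.

**P1.** Choose a vacant node $\mathcal A$ that has no vacant child. Let $j$ be its height and $w$ its weight. Make the following *attempt*, to which we also assign weight $w$.

- If $\mathcal A$ is a leaf, store $\mathcal A$ itself when $|\mathcal A|\le b$. Otherwise store $b$ independent uniform indices from $\mathcal A$.
- If $\mathcal A$ is not a leaf, draw $\lceil w\rceil$ independent candidate samples of $b$ independent indices each. Each index is obtained by choosing a child with probability proportional to its cardinality, and then a uniform entry of that child's stored sample. Let $M:=\lceil10^3(J+1)^2w\rceil$. For $\ell=1,\dots,M$, independently draw $u_\ell\sim\mathcal N(0,I_n)$ and a sample $\mathcal D_\ell$ of $b$ independent uniform indices from $\mathcal A$. Store the first candidate $\mathcal G$ satisfying
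$$\frac1M\sum_{\ell=1}^M\min\Big\{1,\frac{|X(\mathcal G,u_\ell)-X(\mathcal D_\ell,u_\ell)|}{a}\Big\}\le\varphi\Big(\frac{j+2/3}{J+1}\Big).\tag{4}$$
If there is none, the attempt *fails*, and the samples stored at the two children are erased.

**P2.** If the root stores a sample, return it. Otherwise, if the total weight of all attempts is at least $(2J+4)\omega$, abort and return the sample $(1)$. Otherwise go to P1.

We can now state the method.

**Algorithm 1. (CRM with selected gradient samples)**

**S0.** Choose a power of two $k$ with $1\le k\le\sqrt N$, and $\omega\ge4$. Set $t:=0$ and

$$\eta:=\varepsilon/26,\qquad\tau:=\sqrt{\eta/(kL)},\qquad\rho:=k\tau,\qquad\sigma:=22kL .$$

**S1.** Make a derivative call to every component at $x_t$ and store the replies. Write

$$R_i(y):=\nabla f_i(y)-\nabla f_i(x_t)-\nabla^2f_i(x_t)(y-x_t).$$

Set $y_0:=z_0:=x_t$, $\widehat R_0:=0$ and $l:=0$.

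**S1.1.** Let $\widehat R_j$ be the latest estimate computed in this outer iteration. Define

$$v_l:=\nabla f(x_t)+\nabla^2f(x_t)(y_l-x_t)+\widehat R_j,$$

$$M_l(y):=\langle v_l,y-y_l\rangle+\tfrac12\langle\nabla^2f(x_t)(y-y_l),y-y_l\rangle+\tfrac\sigma6\|y-y_l\|^3 .$$

Find $y_{l+1}$ and $h'(y_{l+1})\in\partial h(y_{l+1})$ such that

$$M_l(y_{l+1})+h(y_{l+1})\le h(y_l),\qquad\|\nabla M_l(y_{l+1})+h'(y_{l+1})\|\le\tfrac\sigma2\|y_{l+1}-y_l\|^2.\tag{5}$$

If $\|y_{l+1}-y_l\|\le\tau$, or if the polygonal path $y_0,\dots,y_{l+1}$ has length at least $\rho$, set $x^+:=y_{l+1}$ and go to S2.

**S1.2.** Treat in increasing order each new integer $j\ge1$ for which $j\tau$ is at most the length of the path. Necessarily $j<k$.

- Let $z_j$ be the point of the path at arc length $j\tau$.
- Define $r\ge1$ by requiring $j$ to be an odd multiple of $k2^{-r}$, and put $j':=j-k2^{-r}$.
- Apply Procedure 1 to $\zeta_i:=R_i(z_j)-R_i(z_{j'})$ with $B:=k2^{-r}\eta$, $a:=2^{-r/4}\eta/6$ and confidence parameter $\omega+2r$.
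- For the returned sample $\mathcal G$, compute $\zeta_{\mathcal G}$ with $2|\mathcal G|$ derivative calls, and set $\widehat R_j:=\widehat R_{j'}+\zeta_{\mathcal G}$.

Then set $l:=l+1$ and go to S1.1.

**S2.** Compute $f(x^+)$ and $\nabla f(x^+)$. If $\|\nabla f(x^+)+h'(x^+)\|\le\varepsilon$, stop and return $x^+$. Otherwise, if $F(x_t)-F(x^+)\ge\eta\rho$, *accept* and set $x_{t+1}:=x^+$. If not, *reject* and set $x_{t+1}:=x_t$. Set $t:=t+1$ and go to S1.

**Remark 1** (i) A measurement in S1.2 costs four value calls and no derivative call. Indeed, by (A1), the number

$$\frac{f_i(z_j+\alpha u)-f_i(z_j-\alpha u)-f_i(z_{j'}+\alpha u)+f_i(z_{j'}-\alpha u)}{2\alpha}-\langle\nabla^2f_i(x_t)(z_j-z_{j'}),u\rangle$$

is within $L\alpha^2\|u\|^3/3$ of $\langle\zeta_i,u\rangle$, and $\alpha>0$ is chosen to meet the tolerance. (ii) Any global minimizer of $M_l+h$ satisfies (5). (iii) An outer iteration contains at most $k$ inner steps. (iv) A point returned in S2 is always $\varepsilon$-stationary for the full objective.

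In the main result of this section, $\omega$ controls the failure probability but does not enter the number of derivative calls.

**Theorem 1** *Assume (A1) and put $K:=\lceil133\,T/\sqrt k\,\rceil$. There is an absolute constant $C_0\ge1$ such that every outer iteration of Algorithm 1 makes at most*

$$C_0N\ \text{ derivative calls}\qquad\text{and}\qquad C_0\,\omega\,k^2\ln^5(eN/k^2)\ \text{ value calls}.$$

*The algorithm stops within $2K$ outer iterations with probability at least $1-e^{-K\omega/2}$. If $k=1$, it does so surely.*

**Corollary 2** *Assume (A1).*

*(a) For every $\delta\in(0,1)$, an $\varepsilon$-stationary point can be found with probability at least $1-\delta$ using, on every run,*

$$\mathcal O(N+N^{3/4}T)\ \text{ derivative calls}\quad\text{and}\quad\mathcal O\big(N+N^{3/4}T+N\ln(1/\delta)\big)\ \text{ value calls}.$$

*(b) If $C(N+N^{3/4}T)\le G\le NT$ and $Q\ge G$, the first inequality in (3) holds.*

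### 2.1 Proof of Theorem 1 and Corollary 2

We start with the selection procedure. We repeatedly use the fact that the average of $b$ independent copies of a random vector bounded by $B$ has mean squared deviation at most $B^2/b\le10^{-7}\kappa^2$ from its expectation.

**Lemma 3** *Procedure 1 returns a sample of size $\mathcal O((H+1)^2B^2/a^2)$ after $\mathcal O((H+1)^5\omega B^2/a^2)$ measurements. With probability at least $1-e^{-\omega}$, this sample satisfies $\|\zeta_{\mathcal G}-\bar\zeta\|\le a$.*

*Proof* Since $B^2/a^2\ge4$, we have $2^H\le N$, so every node is a nonempty set.

All candidates in an attempt are supported on the at most $2b$ indices stored at the children. Hence the attempt needs at most $3bM=\mathcal O(b(J+1)^2w)$ measurements. The total weight never exceeds $(2J+5)\omega$. As $b=\mathcal O((J+1)^2B^2/a^2)$ and $J\le H$, the two size bounds follow.

Call a sample $\mathcal G$ *accurate* at a node $\mathcal A$ of height $j$ if $\|\zeta_{\mathcal G}-\zeta_{\mathcal A}\|\le(j+1)\kappa$. At the root this is the desired inequality. Call an attempt *faulty* if it stores an inaccurate sample, or if it fails although both children store accurate samples.

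*Step 1: given the past, an attempt of weight $w$ is faulty with probability at most $e^{-8w}$.*

Consider first a leaf. If $J=H$, it has at most $\lceil B^2/a^2\rceil\le b$ elements and is stored exactly. If $J<H$, then $w<2$, and Markov's inequality bounds the probability of a fault by $10^{-7}\le e^{-16}\le e^{-8w}$.

Now consider an internal node. Fix a candidate $\mathcal G$ and put $\xi:=\zeta_{\mathcal G}-\zeta_{\mathcal A}$. The quantity $X(\mathcal G,u_\ell)-X(\mathcal D_\ell,u_\ell)$ differs from $\langle\xi,u_\ell\rangle$ by at most

$$|\langle\zeta_{\mathcal A}-\zeta_{\mathcal D_\ell},u_\ell\rangle|+\kappa/500,$$

whose expectation is at most $B/\sqrt b+\kappa/500\le\kappa/100$. So each summand in (4) has expectation within $0.01/(J+1)$ of $\varphi(\|\xi\|/a)$. The function $\varphi$ is increasing, and

$$\varphi'(s)=\sqrt{2/\pi}\,\big(1-e^{-1/(2s^2)}\big)\ge0.3\qquad(0<s\le1).$$

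Hence that expectation lies at least $0.09/(J+1)$ below the threshold in (4) if $\|\xi\|\le(j+\frac13)\kappa$. It lies at least that much above the threshold if $\|\xi\|>(j+1)\kappa$. In either case, Hoeffding's inequality shows that the test gives the wrong verdict with probability at most

$$\exp\big(-2M(0.09)^2/(J+1)^2\big)\le e^{-16w}.$$

Suppose both children store accurate samples. Then the expectation of $\zeta_{\mathcal G}$ is within $j\kappa$ of $\zeta_{\mathcal A}$. Each candidate independently has $\|\xi\|>(j+\frac13)\kappa$ with probability at most $9\cdot10^{-7}\le e^{-13}$. Altogether, a fault has probability at most $e^{-13w}+\lceil w\rceil e^{-16w}\le e^{-8w}$.

*Step 2: extra work is caused by faults.*

At any time, let $W$, $W_1$ and $W_2$ be the total weights of all attempts, of the failed attempts and of the faulty attempts. The number of times a node stores a sample is at most one plus the number of failures at its parent. The node weights sum to $(J+1)\omega$, and two siblings together weigh as much as their parent. Therefore

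$$W\le(J+1)\omega+2W_1 .$$

A failed attempt is either faulty itself, or it erases an inaccurate sample that was stored by a faulty attempt of half its weight. No faulty attempt is charged twice in this way, so $W_1\le2W_2$. It follows that

$$8W_2-W\ge W-2(J+1)\omega.\tag{6}$$

*Step 3: conclusion.*

By Step 1, an attempt of weight $w\ge1$ multiplies $\exp(8W_2-W)$ by a factor whose conditional expectation is at most $2e^{-w}\le1$. This process is thus a nonnegative supermartingale starting at $1$. By (6), it is at least $e^{2\omega}$ when the procedure aborts. So an abort has probability at most $e^{-2\omega}$.

There are at most $2J+4$ attempts at the root. The probability that one of them is faulty is at most $(2J+4)e^{-8\omega}\le e^{-2\omega}$. Outside these two events the returned sample is accurate, and $2e^{-2\omega}\le e^{-\omega}$. □

The next lemma treats one outer iteration.

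**Lemma 4** *Given the past, an outer iteration of Algorithm 1 ends in a rejection with probability at most $e^{-\omega}$. If $k=1$, it never does.*

*Proof* By (A1), each $R_i$ is $L\rho$-Lipschitz on the ball of radius $\rho$ around $x_t$. This ball contains all the points $z_j$, and every $y_l$ at which a model is built. Since

$$L\rho\tau=kL\tau^2=\eta,\tag{7}$$

the number $B$ in S1.2 is a valid bound on $\|\zeta_i\|$.

At most $2^{r-1}$ indices $j<k$ have a given value of $r$. By Lemma 3, all selections reach their prescribed accuracy except with probability $\sum_{r\ge1}2^{r-1}e^{-\omega-2r}\le e^{-\omega}$. If $k=1$, there are no selections. Assume from now on that all selections are accurate.

Let $R$ be the average of the $R_i$, so that $R(z_0)=0$. Along the chain $j\mapsto j'\mapsto\dots\mapsto0$, each value of $r$ occurs at most once. Hence

$$\|\widehat R_j-R(z_j)\|\le\frac\eta6\sum_{r\ge1}2^{-r/4}\le\eta .$$

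In S1.1 we have $\|y_l-z_j\|\le\tau$. Together with (7), this gives

$$\|v_l-\nabla f(y_l)\|\le2\eta,\qquad\|\nabla^2f(x_t)-\nabla^2f(y_l)\|\le L\rho.\tag{8}$$

Put $s:=\|y_{l+1}-y_l\|$. If $s\le\tau$, then Taylor's formula, (8) and the second condition in (5) yield

$$\|\nabla f(y_{l+1})+h'(y_{l+1})\|\le2\eta+L\rho s+\tfrac L2s^2+\sigma s^2\le25.5\,\eta\le\varepsilon,$$

and the algorithm stops in S2.

If $s>\tau$, then $\eta\le kLs^2$ and $L\rho\le kLs$. Taylor's formula, (8) and the first condition in (5) yield

$$F(y_l)-F(y_{l+1})\ge\frac{\sigma-L}6s^3-\frac{L\rho}2s^2-2\eta s\ge\Big(\frac72-\frac12-2\Big)kLs^3\ge\eta s .$$

If all inner steps are of this second kind, their lengths sum to at least $\rho$. Then $F(x_t)-F(x^+)\ge\eta\rho$, so there is no rejection. □

*Proof of Theorem 1* Put $\Lambda:=\ln(eN/k^2)\ge1$. A selection with parameter $r$ has $B^2/a^2=36k^22^{-3r/2}$, and hence $H+1=\mathcal O(r\Lambda)$. There are at most $2^{r-1}$ such selections. By Lemma 3, the number of derivative calls in an outer iteration is at most

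$$2N+Ck^2\Lambda^2\sum_{r\ge1}r^22^{-r/2}=\mathcal O(N),$$

because $\ln^2(ex)/x$ is bounded for $x\ge1$. By Lemma 3 and Remark 1(i), the number of value calls is at most

$$Ck^2\Lambda^5\sum_{r\ge1}r^5(\omega+2r)2^{-r/2}=\mathcal O(\omega k^2\Lambda^5).$$

The number of acceptances is at most $\Delta/(\eta\rho)=26^{3/2}T/\sqrt k\le K$. If the algorithm does not stop within $2K$ iterations, at least $K$ of them are rejections. By Lemma 4, this is impossible for $k=1$, and in general it has probability at most $\binom{2K}Ke^{-K\omega}\le e^{-K\omega/2}$. □

*Proof of Corollary 2* In both parts we interrupt Algorithm 1 after $2K$ outer iterations.

(a) Let $k$ be the largest power of two not exceeding $\sqrt N$, and take $\omega:=\max\{4,2\ln(1/\delta)/K\}$. Then $K=\mathcal O(1+N^{-1/4}T)$ and $\Lambda\le\ln(4e)$, so Theorem 1 gives the claim.

(b) Let $C_1\ge1$ be a constant, and take the constant in the hypothesis to be $C\ge2C_1$. Let $k$ be the smallest power of two with $\sqrt k\ge C_1NT/G$. Then $k\le2(C_1NT/G)^2\le\sqrt N$. For $C_1$ large enough,

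$$KN\le N+133\,G/C_1\le G/(10^3C_0).$$

Set $\omega:=Q/(4C_0Kk^2\Lambda^5)$. Since $\ln^5(ex)\le58x$ for $x\ge1$, we have $k^2\Lambda^5\le58N$, and so $\omega\ge4$.

By Theorem 1, the run makes at most $G/2$ derivative calls and $Q/2$ value calls. It fails with probability at most $\exp(-Q/(8C_0k^2\Lambda^5))$. Finally, $k^2\le4C_1^4(NT/G)^4$ and $\Lambda\le4\ln(eG/(N^{3/4}T))$. □

## 3 A lower bound on the failure probability

The following result applies to every randomized algorithm, with arbitrary adaptive choices of indices, points and types of call. The hard instances have $h\equiv0$.

**Theorem 5** *Let $N\ge8$, $N\le G\le cNT$ and $Q\ge G$. Then*

$$\delta^*(Q,G)\ge\frac14\exp\Big(-C\,(Q+G\ln G)\Big(\frac G{NT}\Big)^4\Big).\tag{9}$$

*If moreover $G\le cN^{3/4}T$, then $\delta^*(Q,G)\ge1/4$ for every $Q\ge G$. Both statements hold already in a dimension $n=\mathcal O((Q+G\ln G)/N)$.*

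**Corollary 6** *Assume the hypotheses of Theorem 5.*

*(a) If $G\ge N^{3/4}T$, the second inequality in (3) holds.*

*(b) If $G\le AN^{3/4}T$ and $\delta^*(Q,G)\le\delta\le1/4$, then*

$$Q\ge cA^{-4}N\ln\frac1{4\delta}-G\ln G .$$

*In particular, the term $N\ln(1/\delta)$ in Corollary 2(a) is optimal.*

**Remark 2** (i) Distinct sample sizes give a polynomial saving. Let $T\ge N^{1/4}$ and $\ln(1/\delta)=NT$, with $N$ large. By (9), a method with $Q=\mathcal O(G)$ needs $\Omega(NT/\ln^{1/5}(NT))$ derivative calls. Algorithm 1 needs $\mathcal O(N^{3/4}T)$.

(ii) If values are free, the derivative complexity jumps at $\delta=0$. For small $\varepsilon$ it has order $N^{3/4}T$ for every $\delta\in(0,1/4)$. It has order $NT$ for $\delta=0$, by (9) and the case $k=1$ of Theorem 1.

### 3.1 Proof of Theorem 5 and Corollary 6

Fix integers $m,d\ge1$ and a number $\mu\in[N^{-1/2},1]$. In this subsection we write $x=(x^1,\dots,x^m)$, with blocks $x^t\in\mathbb R^d$.

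A *table* is a family $g=(g_{t,i})$ of vectors in $\mathbb R^d$, with $1\le t\le m$ and $1\le i\le N$. Its *centers* are

$$p_t:=\frac1{\mu N}\sum_{i=1}^Ng_{t,i}.$$

The table is *admissible* if $\|g_{t,i}\|\le4$ and $\|p_t\|\le4$ for all $t,i$.

We fix two smooth functions on $[0,\infty)$:

- $\psi$ is nonincreasing, equal to $1$ on $[0,1/16]$ and equal to $0$ on $[1/8,\infty)$;
- $\chi$ satisfies $\chi(s)=s$ on $[0,5]$ and $0\le\chi'\le1$, and is constant on $[6,\infty)$.

Let $\pi(y):=\chi(\|y\|)y/\|y\|$, with $\pi(0):=0$. This map is the identity on the ball of radius $5$. It satisfies $\|\pi(y)\|\le6$, and its Jacobian satisfies $\|\pi'(y)\|\le1$. Define the *gates* $\gamma_0:=1$ and $\gamma_t(x):=\psi(\|x^t-p_t\|)$, and set

$$\phi_i(x):=\sum_{t=1}^m\Big[\frac\mu2\|x^t\|^2-\gamma_{t-1}(x)\big(24\mu+\langle g_{t,i},\pi(x^t)\rangle\big)\Big],\qquad\phi:=\frac1N\sum_{i=1}^N\phi_i.\tag{10}$$

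**Lemma 7** *There is an absolute constant $L_0$ such that, for every admissible table:*

*(a) each $\nabla^2\phi_i$ is $L_0$-Lipschitz;*

*(b) $\phi(0)-\inf\phi\le48\mu m$;*

*(c) $\|\nabla\phi(x)\|>\mu/16$ whenever $\|x^m-p_m\|>1/16$.*

*Proof* Outside a fixed ball around the origin, the first three derivatives of the Euclidean norm are bounded independently of $d$. Hence $\pi$, the gates and their first three derivatives are bounded by absolute constants.

Along a direction $v$, the third derivative of the $t$-th summand in (10) is therefore at most $C(\|v^{t-1}\|+\|v^t\|)^3$ in absolute value, where $v^0:=0$. These bounds sum to at most $8C\|v\|^3$. Polarization gives (a).

Next,

$$\phi(x)=\mu\sum_{t=1}^m\Big[\frac12\|x^t\|^2-\gamma_{t-1}(x)\big(24+\langle p_t,\pi(x^t)\rangle\big)\Big],$$

and $0\le24+\langle p_t,\pi(x^t)\rangle\le48$. Thus $\phi(0)\le0$ and $\phi\ge-48\mu m$, which proves (b).

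For (c), let $t$ be the first index with $\|x^t-p_t\|>1/16$. Then $\gamma_{t-1}(x)=1$. Since $\psi'\le0$, there is $\beta\ge0$ such that

$$\mu^{-1}\nabla_{x^t}\phi(x)=x^t-\pi'(x^t)^{\!\top}p_t+\beta(x^t-p_t).$$

If $\|x^t\|\le5$, this vector equals $(1+\beta)(x^t-p_t)$, whose norm exceeds $1/16$. Otherwise its inner product with $x^t/\|x^t\|$ is at least $(1+\beta)(\|x^t\|-4)>1$. □

The next lemma exploits the difference between the two types of call. A value call reveals one linear functional of an unknown vector $g_{t,i}$, whereas a derivative call may reveal all $d$ coordinates.

**Lemma 8** *Suppose that $N\ge8$ and*

$$Q+dG\le mNd/8,\qquad d\ge4\ln\big(2m(Q+N+3)\big).\tag{11}$$

*For every algorithm with budgets $(Q,G)$, there is an admissible table for which its output $\hat x$ on the components (10) satisfies $\|\nabla\phi(\hat x)\|>\mu/16$ with probability at least*

$$\tfrac14\exp\big(-md(\mu^2N-1)\big).$$

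*Proof* Let $U$ be the random seed of the algorithm. We may assume that the algorithm respects its budgets and returns a point whatever replies it receives.

*Step 1: a simulation in rounds.*

Give size $1$ to each value call and size $d$ to each derivative call. Divide the run greedily into rounds of total size at most $Nd/4$. Every nonempty round except the last has size greater than $Nd/4-d\ge Nd/8$. By (11) there are at most $m$ rounds, and we add empty rounds to make exactly $m$.

In round $t$, answer each call using (10) with all gates $\gamma_s$, $s\ge t$, replaced by zero. These replies depend only on the layers $g_1,\dots,g_t$, where $g_s:=(g_{s,i})_i$. A value call $(i,x)$ depends on $g_t$ only through $\langle g_{t,i},\pi(x^t)\rangle$. A derivative call to component $i$ depends on it only through $g_{t,i}$.

If component $i$ receives a derivative call in round $t$, put $P_{t,i}:=I$. Otherwise let $P_{t,i}$ be the orthogonal projector onto the span of the vectors $\pi(x^t)$ arising from its value calls in that round. Then

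$$\sum_{i=1}^N\operatorname{rank}P_{t,i}\le Nd/4.\tag{12}$$

Let $\mathcal E$ be the event, determined by $(U,g)$, that the following three conditions hold:

- the table is admissible;
- for every $t$, each point $x$ queried in rounds $1,\dots,t$ satisfies $\|x^t-p_t\|>1/8$;
- the output satisfies $\|\hat x^m-p_m\|>1/8$.

On $\mathcal E$, every gate that was replaced by zero really vanishes near the queried point. The simulation then coincides with the true run, and Lemma 7(c) gives $\|\nabla\phi(\hat x)\|>\mu/16$.

*Step 2: two probability laws.*

Under the law $\mathbb P$, let all the $g_{t,i}$ and auxiliary vectors $\theta_1,\dots,\theta_m$ be independent $\mathcal N(0,I/d)$ vectors, independent of $U$. By Fubini's theorem, it suffices to prove the stated lower bound for $\mathbb P(\mathcal E)$.

Let $\mathcal H_t$ be the $\sigma$-field generated by $U$, by $(\theta_s,g_s)_{s<t}$ and by the observed part $(P_{t,i},P_{t,i}g_{t,i})_i$ of layer $t$. It determines the simulation through round $t$, and $\mathcal H_m$ determines $\hat x$.

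Given $\mathcal H_t$, the unobserved parts $(I-P_{t,i})g_{t,i}$ are independent, with laws $\mathcal N(0,(I-P_{t,i})/d)$. This follows by induction over the calls. Each new functional, and the decision to end the round, is determined by earlier observations, and orthogonal components of an isotropic Gaussian vector are independent.

Put $\lambda:=(\mu^2-1/N)^{1/2}$. Define a second law $\mathbb P'$ by drawing $U$ and then doing the following for $t=1,\dots,m$. Draw fresh independent $\mathcal N(0,I/d)$ vectors $\xi_{t,1},\dots,\xi_{t,N},\theta_t$. Play round $t$ with $\xi_{t,i}$ in place of $g_{t,i}$, and then set

$$g_{t,i}:=\xi_{t,i}+\lambda(I-P_{t,i})\theta_t.\tag{13}$$

Since $P_{t,i}g_{t,i}=P_{t,i}\xi_{t,i}$, replaying the round with $g_t$ produces the same calls and replies.

Given $U$ and $(\theta_s,g_s)_{s<t}$, the observed part of layer $t$ and the vector $\theta_t$ therefore have the same joint law under $\mathbb P$ and $\mathbb P'$. Given these as well, the laws of the unobserved parts differ only by the shifts in (13). The chain rule for relative entropy gives

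$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\sum_{t,i}\frac{d\lambda^2}2\,\mathbb E'\|(I-P_{t,i})\theta_t\|^2\le\frac{md(\mu^2N-1)}2.\tag{14}$$

*Step 3: $\mathbb P'(\mathcal E)\ge1/2$.*

A $\mathcal N(0,I/d)$ vector has norm greater than $2$ with probability at most $e^{-d/2}$. Apply this to the $m(N+2)$ vectors $\xi_{t,i}$, $\theta_t$ and $N^{-1/2}\sum_i\xi_{t,i}$. If all have norm at most $2$, the table is admissible, by (13) and the inequalities $\lambda\le\mu\le1$ and $\mu\sqrt N\ge1$.

Put $S_t:=N^{-1}\sum_i(I-P_{t,i})$. Under $\mathbb P'$ and given $\mathcal H_t$, the center $p_t$ is Gaussian with covariance

$$\Sigma_t=\frac1{\mu^2d}\Big(\frac{S_t}N+\lambda^2S_t^2\Big).$$

We have $0\preceq S_t\preceq I$, and (12) gives $\operatorname{tr}(I-S_t)\le d/4$. Hence at least $d/2$ eigenvalues of $S_t$ are at least $1/2$. The corresponding eigenvalues of $\Sigma_t$ are at least $1/(4d)$.

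A Gaussian vector $Y$ with covariance $\Sigma$ and any mean satisfies $\mathbb Ee^{-s\|Y\|^2}\le\det(I+2s\Sigma)^{-1/2}$ for $s>0$. Taking $s=16d$, we obtain for every $\mathcal H_t$-measurable $y\in\mathbb R^d$

$$\mathbb P'\big(\|p_t-y\|\le1/8\mid\mathcal H_t\big)\le e^{d/4}\,9^{-d/4}\le e^{-d/4}.$$

The definition of $\mathcal E$ involves at most $m(Q+1)$ such conditions. By (11),

$$1-\mathbb P'(\mathcal E)\le m(Q+N+3)e^{-d/4}\le1/2 .$$

*Step 4: change of measure.*

The data-processing inequality, applied to the indicator of $\mathcal E$, gives

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\ge\mathbb P'(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2 .$$

By Step 3 and (14), $\mathbb P(\mathcal E)\ge\frac14\exp(-md(\mu^2N-1))$. □

*Proof of Theorem 5* Take $x_0=0$, $h\equiv0$ and

$$f_i(x):=\frac{16\varepsilon\varrho}\mu\,\phi_i(x/\varrho),\qquad\varrho:=\Big(\frac{16L_0\varepsilon}{\mu L}\Big)^{1/2}.$$

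By Lemma 7(a), these components satisfy (A1). A point $x$ is $\varepsilon$-stationary exactly when $\|\nabla\phi(x/\varrho)\|\le\mu/16$. By Lemma 7(b), the initial gap is at most $768\,\varepsilon\varrho m$. This is at most $\Delta$ provided that

$$m\le c_0T\sqrt\mu,\qquad c_0:=1/(3072\sqrt{L_0}).\tag{15}$$

Calls to $f_i$ and to $\phi_i$ are equivalent, so Lemma 8 applies to the rescaled problem.

Let $c:=c_0/17$ and choose

$$m:=\Big\lceil\frac{16G}N\Big\rceil,\qquad\mu:=\max\Big\{\frac1{\sqrt N},\Big(\frac m{c_0T}\Big)^2\Big\},\qquad d:=\Big\lceil\frac QG+4\ln\big(2m(Q+N+3)\big)\Big\rceil .$$

Since $N\le G\le cNT$, we have $m\le17G/N\le c_0T$. Thus $\mu\le1$, and (15) holds by the choice of $\mu$. Also $Q+dG\le2dG\le mNd/8$, so (11) holds. Lemma 8 yields

$$\delta^*(Q,G)\ge\tfrac14\exp\big(-md(\mu^2N-1)\big).$$

If $G\le cN^{3/4}T$, then $\mu=N^{-1/2}$ and the exponent is zero. In general,

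$$\mu^2N-1\le N\Big(\frac m{c_0T}\Big)^4\le CN\Big(\frac G{NT}\Big)^4 .$$

Moreover, $m\le3G$, $Q+N+3\le3Q$ and $\ln Q\le\ln G+Q/G$. Hence

$$mdN\le17Gd\le C(Q+G\ln G).$$

These two estimates prove (9). The second also gives the bound on the dimension $n=md$. □

*Proof of Corollary 6* Take logarithms in (9). In (a), the additive term $\ln4$ is absorbed because $Q(G/(NT))^4\ge Q/N\ge1$. In (b), use $(G/(NT))^4\le A^4/N$. □

## 4 Conclusion

A function sample larger than the derivative samples has a precise use in problem (1). In the dimension-free model it lowers neither the derivative cost of high-probability success nor that of certainty. Between these two thresholds, it increases the exponent of the failure probability linearly, at rate $(G/(NT))^4$ up to logarithms. At the optimal derivative budget this rate is $\Theta(1/N)$.

The results concern oracle complexity. Algorithm 1 assumes a known $L$, exact function values and storage for the component Hessians at one point. Its constants are large, and we make no claim about its practical performance. Whether the logarithmic factors in (3) can be removed over the whole range remains open.
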